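# Continuous-Time Evolving Recurrent Neural Networks Can Exceed P/poly: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In discrete time, saturated-linear recurrent networks with bounded evolving weights decide in polynomial time the class P/poly, as static real-weighted networks do. This has been read as evidence that P/poly bounds all reasonable analog computation. Here, we let the weights evolve in continuous time, in the noise-free firing-rate model. Four saturated-linear neurons with a single smooth and bounded evolving synapse can then decide any language in linear time. Saturated-linear networks with static weights, or with uniformly Gevrey weights, remain within P/poly in polynomial time. We further determine the polynomial-time power of arbitrary bounded evolution for every bounded, non-constant, Lipschitz activation function. It is that of Turing machines with random access to an advice whose length is governed by the degree of polynomial approximations to the activation. It equals P/poly if and only if the activation is Gevrey on every bounded interval. Thus tanh networks decide exactly P/poly in polynomial time, while softsign networks decide all languages.**

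## I. Introduction

Can synaptic plasticity give a neural network a power that no choice of fixed weights provides? Cabessa and Siegelmann [1] showed that networks with bounded evolving weights are super-Turing. In polynomial time, however, they decide **P/poly**, the class already reached by static real weights [2]. Their result was therefore offered in support of the Thesis of Analog Computation, according to which static real-weighted networks are as powerful as any reasonable analog device. Later work extended the equivalence to other forms of plasticity [4] and described hierarchies below **P/poly** [5].

These results concern weights that change once per clock tick. We study the same networks in continuous time, where the equivalence fails, and we determine when **P/poly** is exceeded.

For the saturated-linear activation of [1], one circuit of four neurons decides any language in linear time, given a suitable evolution of one synapse. This evolution is infinitely differentiable and arbitrarily small, together with any prescribed number of its derivatives. In contrast, if the derivatives of the weights obey uniform Gevrey bounds, and in particular if the weights are static, polynomial time yields only languages of **P/poly** (Theorem 2).

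Our main result covers every bounded, non-constant, Lipschitz activation, with weights that are bounded but may switch rapidly. We identify the class decided in polynomial time (Theorem 3). We then characterize the activations for which it is **P/poly**, and those for which it contains all languages (Theorem 4). As in [1], the networks are noise-free and their evolution need not be recursive.

Continuous-time computation is surveyed in [6], and polynomial differential equations are known to characterize **P** [7]. The closest earlier ideas come from two other areas. In computable analysis, hard problems are encoded in smooth functions by small bumps [8], [9], and Gevrey regularity is known to make numerical operations feasible [10], [11]. In control theory, neural differential equations with switching weights are known to interpolate finite data sets [12], [13]. Here, a single bounded evolution must serve all inputs, the resource is elapsed time, and we obtain matching upper and lower bounds for each activation.

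## II. Discrete-Time Recurrent Neural Networks

The evolving networks of [1] have $N$ neurons $x_i$ and $M$ input lines $u_j$, with dynamics

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}(t)x_j(t)+\sum_{j=1}^M b_{ij}(t)u_j(t)+c_i(t)\Big).\tag{1}$$

The weights are uniformly bounded and independent of the input. The activation is the *saturated-linear* function $\sigma(z)=\min(1,\max(0,z))$. A network is *static* if its weights are constant. A word is presented bit by bit on a data line $u_d$, while a validation line $u_v$ signals its presence.

Recall that **P/poly** is the class decided in polynomial time by Turing machines whose advice has polynomial length and depends only on the input length.

**Theorem 1** ([1], [2]): Static networks with real weights, evolving networks with rational weights, and evolving networks with real weights all decide exactly **P/poly** in polynomial time. In exponential time, each model decides all languages.

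The upper bound rests on two facts. Only $O(T)$ bits of each weight matter during $T$ steps, and only $O(T)$ weight values occur during these steps. The first fact survives in continuous time, but the second does not.

## III. Continuous-Time Evolving Recurrent Neural Networks

An *activation function* is a non-constant Lipschitz function $\sigma:\mathbb R\to[-1,1]$. A *continuous-time evolving recurrent neural network* (CT-Ev-RNN[$\sigma$]) starts from $x(0)=0$ and obeys the firing-rate equations

$$\dot x_i=-x_i+\sigma\Big(\sum_{j=1}^N a_{ij}(t)x_j+\sum_{j=1}^M b_{ij}(t)u_j(t)+c_i(t)\Big).\tag{2}$$

The weights are real, measurable, bounded on $[0,\infty)$, and independent of the input. The state remains in $[-1,1]^N$. Equation (1) is the Euler scheme of (2) with step 1.

A word $u=u_0\cdots u_{n-1}\in\{0,1\}^+$ is presented by setting $u_d(t)=u_k$ and $u_v(t)=1$ on $[k,k+1)$, for $k<n$. Both lines vanish for $t\ge n$.

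The output is the difference $y=x_+-x_-$ of two designated neurons, and the network has a fixed margin $\theta>0$. The word is *accepted in time* $\tau$ if $y(\tau)\ge2\theta$ and $y\ge-\theta$ on $[0,\tau]$. It is *rejected in time* $\tau$ if the same holds for $-y$. A language $L$ is *decided in time* $f$ if every word $u$ is correctly accepted or rejected in some time $\tau\le f(|u|)$.

Vectors are measured in the maximum norm. The constants $C,c>0$ may change from line to line and do not depend on the input or on the precision. We use the classical inequalities of Grönwall, Jackson and Markov (see [14] for the last two), with $R\ge1$.

- **(G)** Suppose the right-hand side of a differential equation is $\Lambda$-Lipschitz in the state. A curve that starts within $E$ of a solution, and satisfies the equation up to an error $\beta$ for a time $\ell$, stays within $e^{\Lambda\ell}(E+\ell\beta)$ of that solution.
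- **(J)** If $g$ is $C^q$ on $[-R,R]$ and $d\ge2q\ge2$, then $g$ is within $(\pi R/d)^q\sup|g^{(q)}|$ of a polynomial of degree at most $d$. For Lipschitz $g$, the error $O(1/d)$ is attainable.
- **(M)** A polynomial $p$ of degree at most $d$ satisfies $\sup|p'|\le d^2\sup|p|$ on $[-R,R]$.

A function $g$ is *Gevrey* on an interval if it is $C^\infty$ and there are $C,s$ such that $|g^{(q)}|\le(Cq)^{sq}$ on that interval for all $q\ge1$. Analytic functions are Gevrey on compact intervals. By (J) with $q=m$, a Gevrey function on a bounded interval is within $2^{-m}$ of a polynomial of degree $m^{O(1)}$.

Our upper bounds use the following form of the linear-precision principle of [1], [2]. When $1/h$ is a positive integer, the *step maps* of a network are the maps $x(kh)\mapsto x((k+1)h)$ on $[-1,1]^N$, one for each $k$ and each value of the input lines.

**Lemma 1:** Let a CT-Ev-RNN[$\sigma$] decide $L$ in polynomial time $f$. There are a step $h$ and a polynomial $m(n)$ such that a Turing machine decides $L$ in polynomial time, given a subroutine that evaluates the step maps with $kh\le f(n)$ within $2^{-m(n)}$.

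*Proof:* Choose $h\le\theta/16$. Iterate the subroutine, clipping its results to $[-1,1]^N$. By (G), a precision $m=O(f)$ gives all samples $y(kh)$ within $\theta/8$.

Suppose that $u$ is accepted in time $\tau$. All samples up to $\tau$ are at least $-9\theta/8$. Since $|\dot y|\le4$, the last of them is at least $13\theta/8$. Rejection is symmetric. Hence the answer is the sign of the first sample whose modulus exceeds a fixed rational in $(9\theta/8,13\theta/8)$. □

## IV. The Computational Power of Saturated-Linear Networks

In this section, $\sigma$ is saturated-linear. We first show that one smooth evolving synapse suffices to decide any language in linear time. We then show that Gevrey evolutions stay within **P/poly** in polynomial time.

Consider the following network $\mathcal N_a$, with margin $\theta=1/10$, whose only evolving weight is $a(t)$:

$$\begin{aligned}
\dot x_1&=-x_1+\sigma\big(\tfrac12u_d+\tfrac12u_v\big),&
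\dot x_+&=-x_++\sigma\big(\tfrac12+2x_+-2x_-+a(t)x_2\big),\\
\dot x_2&=-x_2+\sigma\big(\tfrac14-x_1-u_v\big),&
\dot x_-&=-x_-+\sigma\big(\tfrac12\big).
\end{aligned}$$

For a word $u$ of length $n$, put

$$Z(u)=\frac{e-1}{2}\sum_{k<n}(1+u_k)e^k,\qquad t_u=\ln(4Z(u)).$$

Since $(e^n-1)/2\le Z(u)\le e^n-1$, we have $n+0.2<t_u<n+1.4$. The neuron $x_2$ turns on at time $t_u$, and the network uses this instant as an address.

**Lemma 2:** There is $\varepsilon_0>0$ with the following property. Let $F$ be smooth with $|F^{(q)}|\le\varepsilon_0$ for $q\le3$, and put

$$a=4(4F-8F'+5F''-F''').$$

Then $\mathcal N_a$ accepts $u$ if $F(t_u)>0$ and rejects $u$ if $F(t_u)<0$, in time at most $t_u+\ln(1/|F(t_u)|)$.

*Proof:* For $t\ge|u|$ we have $x_1=Z(u)e^{-t}=\frac14e^{t_u-t}$. Hence $x_2=y=0$ until $t_u$, and afterwards

$$x_2(t_u+s)=\tfrac14e^sG(s),\qquad G(s)=e^{-s}-e^{-2s}-se^{-2s}.$$

For small $\varepsilon_0$ we have $|a|\le1/4$. As long as $|y|\le1/5$, the neuron $x_+$ is then unsaturated, and $\dot y=y+ax_2$. Thus

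$$y(t)=e^{t-t_u}\int_{t_u}^t(4F-8F'+5F''-F''')(s)\,G(s-t_u)\,ds.$$

We integrate by parts. Since $G'''+5G''+8G'+4G=0$, only boundary terms remain. The term at $t_u$ is $F(t_u)$, because $G(0)=G'(0)=0$ and $G''(0)=1$. The term at $t$ is $O(\varepsilon_0e^{t_u-t})$, because $G,G',G''$ are $O(e^{-s})$. For small $\varepsilon_0$ we obtain

$$|y(t)-e^{t-t_u}F(t_u)|\le1/10.$$

So $y$ never exceeds $1/10$ in the wrong direction, and it reaches $1/5$ in the right direction by the stated time. □

**Proposition 1:**

(a) For any language $L$, any integer $k\ge0$ and any $\varepsilon>0$, there is a $C^\infty$ weight $a$, with $|a^{(q)}(t)|\le\varepsilon e^{-t}$ for $q\le k$, such that $\mathcal N_a$ decides $L$ in time $(k+5)n+O(1)$.

(b) For any language $L$ and any positive function $\omega(n)\to\infty$, there is a $C^\infty$ weight $a$, all of whose derivatives tend to 0, such that $\mathcal N_a$ decides $L$ in time $O(n\,\omega(n))$.

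(c) Let $M_0,M_1,\ldots$ be positive numbers with $(\log M_q)/(q\log q)\to\infty$. There is a $C^\infty$ weight $a$, with $|a^{(q)}|\le M_q$ for all $q$, such that $\mathcal N_a$ decides in linear time a language outside **P/poly**.

*Proof:* We first check that the addresses are separated. If $|u'|>|u|$, then $Z(u')/Z(u)\ge e/2$, so $t_{u'}-t_u>0.3$. If $u,u'$ have length $n$ and last differ at position $i$, then

$$|Z(u)-Z(u')|\ge\frac{e-1}2\Big(e^i-\sum_{l<i}e^l\Big)\ge\frac{e^i}3,$$

so $|t_u-t_{u'}|\ge e^{i-n}/3$.

Suppose that membership in $L$ of a word of length $n$ depends only on its last $j(n)\le n$ bits, and put $\delta_n=e^{-j(n)}/20$. For each $u$ of length $n$, set $\chi_n=1$ on $[t_u-\delta_n,t_u+\delta_n]$ if $u\in L$, and $\chi_n=-1$ there if $u\notin L$. Set $\chi_n=0$ elsewhere. By the separation above, these requirements do not conflict.

Let $\psi$ be the probability density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$. It satisfies the standard bound $\|\psi^{(q)}\|_1\le(Cq)^{2q}$. For amplitudes $\varepsilon_n>0$, let $F_n$ be the convolution of $\varepsilon_n\chi_n$ with $\delta_n^{-1}\psi(\cdot/\delta_n)$. The $F_n$ have disjoint supports, contained in $(n,n+2)$.

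The sum $F=\sum F_n$ satisfies $F(t_u)=\pm\varepsilon_{|u|}$, with the sign prescribed by $L$. On the support of $F_n$, the weight of Lemma 2 satisfies

$$|a^{(q)}|\le\varepsilon_n\big(C(q+3)^2e^{j(n)}\big)^{q+3}.\tag{3}$$

The bound for $q=0$ also holds for $F,F',F'',F'''$. Whenever it is at most $\varepsilon_0$ for all $n$, Lemma 2 shows that $\mathcal N_a$ decides $L$ in time $n+2+\ln(1/\varepsilon_n)$.

For (a), take $j(n)=n$ and $\varepsilon_n=ce^{-(k+4)n}$, with $c$ small. For (b), take $j(n)=n$ and $\varepsilon_n=ce^{-n\omega(n)}$.

For (c), the inequality $e^{-n}n^r\le r^r$ shows that

$$K_s=\sup_{n,q}\;e^{-n}\big(C(q+3)^2n^s\big)^{q+3}/M_q$$

is finite for every integer $s\ge1$. Let $s(n)\to\infty$ so slowly that $K_{s(n)}\le K_1e^n$. Take $j(n)=\min(n,\lfloor s(n)\ln n\rfloor)$ and $\varepsilon_n=ce^{-2n}$. The right-hand side of (3) is then at most $cK_1M_q$, which suffices for small $c$. There are $2^{2^{j(n)}}$ admissible choices of $L\cap\{0,1\}^n$, and $2^{j(n)}$ is superpolynomial. By counting circuits, some admissible $L$ lies outside **P/poly**. □

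We turn to Gevrey weights. The difficulty is that a trajectory might cross the corners of $\sigma$ very often. Sussmann [15] gave bounds on switchings for piecewise analytic systems. We need a bound that is polynomial in the degree of the weights and in the number of bits of precision.

Consider (2) on $[0,h]$, where $h\le1$, with constant input. Suppose that the weights are polynomials of degree $m^{O(1)}$, bounded by a constant, and put $\varepsilon=h2^{-2m}$. Since $\sigma(z)=z^+-(z-1)^+$, the nonlinear terms are the positive parts of $2N$ functions $g_j(t,x)$, each affine in $x$.

A *mode* is a set $S\subseteq\{1,\ldots,2N\}$. Its equation is the linear one obtained by replacing $g_j^+$ by $g_j$ for $j\in S$, and by 0 for $j\notin S$. The mode *fits* a curve *within* $\beta$ if, along the curve, $g_j\ge-\beta$ for $j\in S$ and $g_j\le\beta$ for $j\notin S$. The two right-hand sides then differ by at most $2\beta$ along the curve.

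**Lemma 3:** For every solution $x$ starting in $[-1,1]^N$, the interval $[0,h]$ can be cut into $m^{O(1)}$ pieces, each of which has length at most $\varepsilon$ or admits a mode that fits $x$ within $\varepsilon$. The bound does not depend on $x$.

*Proof:* Put $r=N+1$. For each mode $S$ and index $j$, consider the functions $g_j(t,\tilde x(t))$, where $\tilde x$ solves the equation of $S$ and $|\tilde x(0)|\le C$. Truncating the Picard iteration after $O(m)$ steps gives a space $V_{S,j}$ of polynomials that approximates all these functions within $\varepsilon^2$. Its dimension is at most $r$, and its degrees are $m^{O(1)}$.

*Step 1: good intervals.* Let $f_1,\ldots,f_s$ be a basis of a nonzero space $V_{S,j}$. Let $W_i$ be the Wronskian of $f_1,\ldots,f_i$, which is a nonzero polynomial, and put $W_0=1$. By the classical factorization (see [16]), every element of the space is annihilated by

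$$(\partial_t-q_s)\cdots(\partial_t-q_1),\qquad q_i=\frac{W_i'}{W_i}-\frac{W_{i-1}'}{W_{i-1}}.$$

Let $\mathcal Z$ be the multiset of complex zeros of the Wronskians of all the spaces, and put $P=|\mathcal Z|+1=m^{O(1)}$. Call an interval $I$ of length $\ell$ *good* if $\ell\le c$ and $P\ell\le c\operatorname{dist}(I,\mathcal Z)$, where $c$ is a small constant. Subintervals of good intervals are good.

Bisect $[0,h]$ until every piece is good or has length at most $\varepsilon$. At each scale only $O(P^2)$ intervals are not good, so this produces $O(P^2m)$ pieces.

*Step 2: small values on a good interval.* Rescale a good interval to $[0,1]$. Each $q_i$ is a sum of at most $P$ terms $\pm1/(t-\zeta)$ with $\zeta\in\mathcal Z$, so the rescaled $q_i$ and their first $r$ derivatives are $O(c)$. For small $c$, every $f\in V_{S,j}$ therefore satisfies

$$f^{(s)}=\sum_{i<s}p_if^{(i)},\qquad\sum_{i<s}|p_i|\le2^{-r}.$$

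Suppose $f\ne0$, put $\mu_i=\sup|f^{(i)}|$, and choose $i<s$ maximizing $2^i\mu_i$. Then $\mu_{i+1}\le\mu_i/2$; for $i=s-1$ this follows from the last equation. Hence $|f^{(i)}|\ge\mu_i/2\ge2^{-r}\mu_0$ throughout $[0,1]$.

Let $\lambda<2^{-r}$. The set $\{|f|\le\lambda\mu_0\}$ is empty if $i=0$. Otherwise, by Rolle's theorem, it consists of $O(1)$ intervals. Taking an $i$-th finite difference inside any one of them shows that its length is $O(\lambda^{1/i})$, hence $O(\lambda^{1/r})$.

*Step 3: subdivision.* Call $j$ *active* on an interval if $g_j(t,x(t))$ takes both positive and negative values there. Let $I$ be good, of length $\ell>\varepsilon$. Let $\beta$ be the maximum of $|g_j(t,x(t))|$ over $t\in I$ and active $j$, or 0 if no index is active. The mode $S=\{j:g_j(t,x(t))\ge0\text{ on }I\}$ fits $x$ within $\beta$. If $\beta\le\varepsilon$, we keep $I$.

Otherwise, let $j$ be an active index attaining $\beta$. By (G), the solution of mode $S$ that agrees with $x$ at the left end of $I$ stays within $C\ell\beta$ of $x$ on $I$. Since $\varepsilon^2\le\ell\beta$, some $f\in V_{S,j}$ is within $C\ell\beta$ of $g_j(t,x(t))$ on $I$. In particular, $\sup_I|f|\ge\beta/2$.

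By Step 2 with $\lambda=O(\ell)$, the zeros of $g_j(t,x(t))$ in $I$ lie in $O(1)$ intervals of length at most $C\ell^{1+1/r}\le\ell^{1+1/(2r)}$. Cut $I$ at their endpoints. Each resulting piece either is that short or has fewer active indices than $I$.

Repeat this on the pieces. Along any branch, the number of active indices drops at most 2$N$ times, and $O(\log m)$ shortenings bring the length below $\varepsilon$. The subdivision tree has bounded degree and depth $O(\log m)$, so it has $m^{O(1)}$ leaves. □

**Proposition 2:** If a saturated-linear CT-Ev-RNN has weights that are Gevrey on $[0,\infty)$ and decides $L$ in polynomial time, then $L\in$ **P/poly**.

*Proof:* We implement the subroutine of Lemma 1, and may assume $m$ large. For each step, the advice contains rational polynomials, of degree and bit size $m^{O(1)}$, that approximate the weights within $2^{-2m}$. By (G), it suffices to compute within $2^{-m-1}$ the solution $x$ for these polynomial weights. Translate the step to $[0,h]$.

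The algorithm maintains a multiple $t$ of $\varepsilon$, a rational vector $\hat x$, and a bound $E\ge|\hat x-x(t)|$. Initially $t=E=0$. Each round proceeds as follows.

1. For each mode, compute by Picard iteration a polynomial curve within $\varepsilon$ of its solution through $(t,\hat x)$.
2. Find the largest multiple $t'\in(t,h]$ of $\varepsilon$ such that the mode fits this curve within $C_1(E+\varepsilon)$ on $[t,t']$. Put $t'=t$ if there is none.
3. Keep the mode with the largest $t'$. Replace $\hat x$ by the value of its curve at $t'$, rounded within $\varepsilon$ and clipped to $[-1,1]^N$. Replace $t$ by $\min(t'+\varepsilon,h)$.

The second operation tests univariate polynomial inequalities, so binary search and Sturm sequences perform it in polynomial time. By (G), the new error bound can be taken to be $(1+C_2(t'-t))E+C_2\varepsilon$, where $t$ is the time at which the round began.

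We claim that each round reaches the right end of the piece of Lemma 3 containing $t$, the pieces being taken half-open. This is clear for a piece of length at most $\varepsilon$. For any other piece, (G) keeps the solution of its mode within $C(E+\varepsilon)$ of $x$ until the piece ends. That mode therefore passes the test up to the end of the piece, provided $C_1$ is a large enough constant. This proves the claim.

There are thus $m^{O(1)}$ rounds. The final error is at most $e^{C_2}m^{O(1)}\varepsilon\le2^{-m-1}$. □

Propositions 1 and 2 give the following picture.

**Theorem 2:** Let $\sigma$ be saturated-linear.

(a) Every language is decided in linear time by a CT-Ev-RNN[$\sigma$] with four neurons and one evolving weight, which is bounded and $C^\infty$.

(b) Networks whose weights are Gevrey on $[0,\infty)$, including all static real-weighted networks, decide only languages of **P/poly** in polynomial time.

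(c) Statement (b) fails, even in linear time, if the Gevrey bounds are replaced by any positive derivative bounds $M_q$ with $(\log M_q)/(q\log q)\to\infty$.

## V. The Computational Power for Arbitrary Activation Functions

Now let $\sigma$ be any activation function, and allow all bounded measurable weights. Let $D_R(m)$ be the least $d\ge1$ such that $\sigma$ is within $2^{-m}$, on $[-R,R]$, of a polynomial of degree at most $d$. By (J), $D_R(m)=O(2^m)$ for fixed $R$.

Let $\mathbf P[\sigma]$ be the class of languages decided in polynomial time by Turing machines with *random access* to an advice string $\alpha(n)$ satisfying

$$|\alpha(n)|\le\big(n+D_R(n^k)\big)^k\tag{4}$$

for some integers $R,k\ge1$. Such a machine obtains a bit of the advice by writing its address in binary. We prove that $\mathbf P[\sigma]$ is exactly the polynomial-time power of the networks, beginning with the upper bound.

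**Lemma 4:** If a CT-Ev-RNN[$\sigma$] decides $L$ in polynomial time, then $L\in\mathbf P[\sigma]$.

*Proof:* By Lemma 1, with $m$ increased by a constant, it suffices to evaluate the step maps within $O(2^{-m})$. Choose $R$ so that all arguments of $\sigma$ lie in $[-R,R]$ whenever $x\in[-2,2]^N$, and put $D=D_R(m)$.

If $D^4\ge2^m$, the advice tabulates each step map on a grid of mesh $2^{-m}$, which has $O(D^{4N})$ points. This suffices because the step maps are uniformly Lipschitz.

Suppose that $D^4<2^m$. Let $p$ have degree at most $D$ and be within $2^{-m}$ of $\sigma$ on $[-R,R]$. By (M), $|p^{(j)}|\le2D^{2j}$ there. Comparing $p'$ with a difference quotient of step $2^{-m}$ gives $|p'|\le\operatorname{Lip}(\sigma)+3$ on $[-R,R]$. Within complex distance $D^{-4}$ of a point of this interval, $p'$ changes by at most

$$\sum_{j\ge1}2D^{2j+2}D^{-4j}/j!\le4.$$

So $p$ is $O(1)$-Lipschitz on the complex $D^{-4}$-neighborhood of $[-R,R]$.

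Replace $\sigma$ by $p$ in (2). By (G), the solution from any $x_0\in[-1,1]^N$ changes by $O(2^{-m})$ over one step, and so stays in $[-2,2]^N$. By (G) again, solutions from complex points within $\delta=cD^{-4}$ of $x_0$ exist throughout the step and stay within $O(\delta)$ of the solution from $x_0$. As the right-hand side is polynomial in the state, they depend holomorphically on the initial point.

The new step map is therefore holomorphic and bounded by 3 on the polydisc of radius $\delta$ about $x_0$. By Cauchy's estimates, its Taylor coefficients in the variables $(x-x_0)/\delta$ have modulus at most 3. Truncate the series at degree $m$ in each variable and round the coefficients to $m$ bits. The error on the polydisc of radius $\delta/2$ is $O(2^{-m})$. The advice lists these polynomials for all $x_0$ in a grid of mesh $\delta/2$, which again has $O(D^{4N})$ points.

In both cases the advice, preceded by the value of $D$, has length $D^{4N}n^{O(1)}$. Each evaluation reads one entry of polynomial size. □

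The converse requires a normalization. Convolving $\sigma$ with a narrow, smooth, compactly supported probability density gives a smooth, bounded, non-constant function $\tilde\sigma$. There is a point $c_0$ with $\tilde\sigma'(c_0)\tilde\sigma''(c_0)\ne0$, since otherwise $(\tilde\sigma')^2$ would be constant. By continuity, $s_0=\tilde\sigma(c_0)$ equals $\sigma(c_1)$ for some $c_1$.

Replace $\sigma$ by $\sigma(c_1+\cdot)-s_0$. This leaves $\mathbf P[\sigma]$ unchanged. A network for the new function becomes one for the old function if we add $(1-e^{-t})s_0$ to every neuron and make a bounded change of biases. Its output $y$ is unaffected.

In Lemmas 5–7 we may therefore assume that $\sigma(0)=0$ and $|\sigma|\le2$. Translating and rescaling $\tilde\sigma$ also provides a smooth function $g$, with bounded derivatives, which is an average of functions $\sigma(wz+c)$ with bounded $w,c$ and satisfies

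$$g(0)=0,\qquad g'(0)=1,\qquad g''(0)\ne0.$$

The next lemma is the central step. It shows that any failure of polynomial approximation can be used to store an arbitrary table. It is a quantitative form of the duality and smoothing arguments of [17], [18].

**Lemma 5:** Let $R,K,q$ be positive integers, and let $p_1,\ldots,p_S\in[-1,1]^r$ have mutual distances at least $1/K$. Suppose that no polynomial of degree at most $16RKq$ is within $2S2^{-q}$ of $\sigma$ on $[-R,R]$. Then for any bits $\beta_1,\ldots,\beta_S$ there are finitely supported probability measures $\mu_\pm$ on $[-1,1]^r\times[-R-r,R+r]$ such that

$$\int\sigma(w\cdot p_i+c)\,d(\mu_+-\mu_-)(w,c)=2^{-q}\beta_i\qquad(1\le i\le S).$$

*Proof:* Let $\mathcal C\subset\mathbb R^S$ be the convex hull of the vectors $\pm(\sigma(w\cdot p_i+c))_i$, with $(w,c)$ in the stated box. It is compact and symmetric. If $2^{-q}\beta\in\mathcal C$, split a convex combination representing it according to signs. Complete both parts to probability measures by adding mass at $(0,0)$, where $\sigma$ vanishes.

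Otherwise, a linear functional $\lambda$ separates $2^{-q}\beta$ from $\mathcal C$. After scaling and renumbering, we obtain $\lambda_1=1$, $|\lambda_i|\le1$, and

$$\Big|\sum_i\lambda_i\sigma(w\cdot p_i+c)\Big|\le S2^{-q}$$

throughout the box. Put $c=z-w\cdot p_1$, where $|z|\le R$. Average over a random $w$ whose coordinates are independent, each being a sum of $q$ independent uniform variables on $[-1/q,1/q]$. This yields

$$\Big|\sigma(z)+\sum_{i>1}\lambda_i\sigma_i(z)\Big|\le S2^{-q},\qquad\sigma_i(z)=\mathbb E\,\sigma\big(z+w\cdot(p_i-p_1)\big).$$

Some coordinate of $p_i-p_1$ has modulus at least $1/K$. Thus $\sigma_i$ arises from a continuous function bounded by 2 through $q$ averagings over windows of half-length at least $1/(qK)$. The derivative of such an average is a difference quotient, so $|\sigma_i^{(q)}|\le2(qK)^q$.

By (J), each $\sigma_i$ is within $2(\pi/16)^q\le2^{-q}$ of a polynomial of degree at most $16RKq$. Hence $\sigma$ is within $2S2^{-q}$ of such a polynomial, a contradiction. □

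To use these measures, we introduce *mixed networks*. Each neuron obeys $\dot x=-x+\phi$, where the *drive* $\phi$ is the average of the $\sigma$-term in (2) under a probability measure on its weight vector. The measures have support in a fixed bounded set and depend piecewise continuously on time.

On a bounded time interval, a mixed network can be approximated arbitrarily well by an ordinary one with the same weight bound, uniformly over inputs and initial states in $[-2,2]^N$. This is the chattering principle of control theory [19]. On each short subinterval, replace the measures by constant, finitely supported approximations, and use their atoms in turn for times proportional to their masses. Over a subinterval of length $s$ the two motions differ by $o(s)$, uniformly, and (G) bounds the accumulated error.

We next compute with very small signals, using the first two Taylor coefficients of $g$, as is done for narrow feedforward networks in [20]. Fix a large integer $T$ and put $\eta=e^{-2T}$. A neuron *holds* $\xi$ when its activation is $\eta\xi$. To *apply* an affine function $\ell$ of the state to a neuron $x$ means to give it the drive $g(x+\ell)$, so that

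$$\dot x=\ell+O(x^2+\ell^2).\tag{5}$$

We use three operations. All constants below are independent of $T$.

*Keeping.* Apply $\ell=0$. A bounded held value then changes by $O(T\eta)=O(e^{-T})$ in time $O(T)$. Neurons are kept unless stated otherwise.

*Resetting.* Use the drive 0 for a sufficiently long constant time, and then apply $\ell=-6x$, for a total time $T$. By (5), this brings any $x\in[-2,2]$ to $O(\eta^3)$ without ever increasing $|x|$.

*Amplifying.* Apply $\ell=x$ for a time $2T$. This turns the activation $\eta\xi$ into a value $\Phi(\xi)$. There is a constant $\rho\in(0,1/2]$ such that

$$\Phi(\xi)=\xi+O(\xi^2),\qquad\tfrac12\le\Phi'(\xi)\le2\qquad(|\xi|\le\rho).\tag{6}$$

Indeed, $\dot x=v(x)$ with $v(0)=0$ and $v'(x)=1+O(|x|)$. Hence $x(t)=\xi e^{t-2T}\exp O(\int_0^t|x|)$. For small $|\xi|$, a continuity argument gives $|x(t)|\le2|\xi|e^{t-2T}$ throughout. It follows that $\Phi'(\xi)=\eta\exp\int_0^{2T}v'(x)=e^{O(|\xi|)}$, which proves (6).

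A *register program* is a sequence of instructions acting on a fixed number of real registers, whose exact values remain bounded by a constant. Each instruction assigns to a target register one of the following values:

1. an affine combination of other registers, with bounded coefficients;
2. the square of another register;
3. the entry $\beta(i_1,\ldots,i_r)$ of a table $\beta:\{0,\ldots,K-1\}^r\to\{0,1\}$, when $r$ other registers contain $i_1/K,\ldots,i_r/K$.

**Lemma 6:** Fix $R$ and $r$. Suppose that $q\ge1$ and that no polynomial of degree at most $16R\lceil4K/\rho\rceil q$ is within $2K^r2^{-q}$ of $\sigma$ on $[-R,R]$. Then a mixed network executes any instruction in time $O(T)$. If the registers are held with error at most $E$ beforehand, they are held afterwards with error at most

$$C2^q(E+e^{-T}),$$

provided this quantity is at most 1. The number of neurons, the weight bound and the constants are independent of $T,K,q,\beta$. For programs without table instructions, no hypothesis on approximation is needed and we may take $q=0$.

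*Proof:* First reset the target and all auxiliary neurons. For an affine instruction, apply the required combination to the target for one time unit, with its constant term multiplied by $\eta$. The claim follows from (5).

To square the value $\xi$ held by a neuron $z$, give the target the drive $\frac12(g(z)+g(-z))$ for one time unit. Its activation becomes

$$\kappa\eta^2\big(\xi^2+O(E+e^{-T})\big),\qquad\kappa=(1-e^{-1})g''(0)/2\ne0.$$

After amplification, by (6), it holds $\kappa\xi^2+O(E+e^{-T})$. Affine instructions remove the factor $\kappa$.

For a table instruction, load $\rho i_1/(2K),\ldots,\rho i_r/(2K)$ into a vector $z$ of $r$ auxiliary neurons and amplify them. By (6), their activations form a point $\hat p$ within $O(E+e^{-T})$ of

$$p_i=\big(\Phi(\rho i_1/(2K)),\ldots,\Phi(\rho i_r/(2K))\big).$$

The $K^r$ points $p_i$ lie in $[-1,1]^r$ and have mutual distances at least $\rho/(4K)$. Lemma 5 therefore supplies measures $\mu_\pm$ for the table $\beta$.

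Now give $z$ the drive 0, so that $z=e^{-s}\hat p$ after a time $s$. For $0\le s\le1$, give two further auxiliary neurons $z_\pm$ the drives $\int\sigma(e^sw\cdot z+c)\,d\mu_\pm$. These drives are constant along the trajectory. At the end,

$$z_+-z_-=(1-e^{-1})2^{-q}\beta(i)+O(E+e^{-T}).$$

During a second time unit, again parametrized by $s\in[0,1]$, give $z_\pm$ the drive 0 and apply to the target

$$\ell=\eta2^qe^s(z_+-z_-)/(1-e^{-1}).$$

The coefficients are bounded because $\eta2^q\le1$. By (5), the target then holds $\beta(i)+O(2^q(E+e^{-T}))$. Finally, reset the auxiliary neurons. □

**Lemma 7:** If $L\in\mathbf P[\sigma]$, then some CT-Ev-RNN[$\sigma$] decides $L$ in polynomial time.

*Proof:* Let $\mathcal M$ decide $L$ with advice satisfying (4). Since the evolution cannot depend on the input length, it proceeds in phases. The phase with parameter $n$ occupies $[T,T^2]$, where $T=n^A$ and $A$ is a large fixed integer. It computes an answer $\xi_{\rm out}$, which is 0 if $|u|>n$, and otherwise is $1$ or $-1$ according as $u\in L$ or not. The parameters are $n_0,n_0^2,n_0^4,\ldots$ with $n_0$ large, so the phases are consecutive.

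*The input.* Fix a nonzero value $\gamma$ of $\sigma$. By the intermediate value theorem, there are bounded numbers $b_j$ with $\sigma(b_j)(e^{j+1}-e^j)=\gamma4^{-j-1}$. Let an ordinary neuron obey $\dot x_d=-x_d+\sigma(b_ju_d)$ on $[j,j+1)$, for all $j\ge0$. For $t\ge2T$, whether or not the input has ended,

$$e^tx_d(t)/\gamma=\xi_d+O(4^{-2T}),\qquad\xi_d=\sum_{j\ge0}u_d(j)4^{-j-1}.$$

A second neuron $x_v$ records the analogous number $\xi_v$. All other neurons have drive 0 before the first phase, and $x_-$ has drive 0 forever.

Each phase resets the working neurons and $x_+$ during $[T,2T]$. It then loads $\xi_d$ into a register by applying $\ell=e^{t-2T}x_d/\gamma$ for one time unit, and loads $\xi_v$ simultaneously in the same way. The errors are $O(e^{-T})$.

*The table.* Put $m=n^k$ and $D=D_R(m)$. The strings $\alpha(1),\ldots,\alpha(n)$ form a table of at most $n(n+D)^k$ bits. A Boolean circuit of polynomial size, with gates that consult this table, computes $\xi_{\rm out}$ from the first $n+1$ values of the input lines by simulating $\mathcal M$.

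If $D<m^4$, the table has polynomial size. We build it into the circuit and put $q=0$.

Otherwise, the table has at most $D^{2k+1}$ bits. Let $r=4k+2$ and let $K$ be a power of 2 in $[\sqrt D,2\sqrt D)$, so that the table fits into $K^r$ entries. Put $q=m+1+r\log_2K$. Since $D=O(2^m)$, we have $q=O(m)$. Moreover,

$$2K^r2^{-q}=2^{-m},\qquad16R\lceil4K/\rho\rceil q=O(m\sqrt D)=O(D^{3/4})<D$$

for large $n$. By the minimality of $D$, the hypothesis of Lemma 6 holds.

*The program.* A fixed number of registers suffices to evaluate the circuit. In the manner of [3], store a sequence of bits as $\xi=\sum_{i\ge1}b_i4^{-i}$. The numbers $\xi_d,\xi_v$ already have this form. A bit $b$ is pushed by $\xi\mapsto(\xi+b)/4$. The top bit is $b_1=(1+\operatorname{sgn}(\xi-1/6))/2$, and it is removed by $\xi\mapsto4\xi-b_1$.

Products are obtained from squares. Since $1/12\le|\xi-1/6|\le1/6$, the sign is obtained within $e^{-T}$ by $O(\log T)$ iterations of $z\mapsto(3z-z^3)/2$, which converges quadratically to $\pm1$. We count this discrepancy as a further error.

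The values of the gates are pushed on one stack, and any of them is read by popping a copy. A NAND gate is computed as $1-bb'$. An address $i/K$ is assembled from its bits by $\xi\mapsto(\xi+b)/2$.

The program has $Q=n^{O(1)}\log T$ instructions, where the exponent does not depend on $A$. Choose $A$, and then $n_0$, so that $Q(q+1)\le\sqrt T$ in every phase. By Lemma 6, the program takes time $O(T^{3/2})$, and so fits within the phase. Its errors never exceed $(C2^q)^{Q+1}e^{-T}\le e^{-T/2}$.

*The output.* Load $\rho\,\xi_{\rm out}/2$ into $x_+$ and amplify it. Then give $x_+$ and the working neurons the drive 0 until the phase ends. Put $\theta=\rho/10$. Replace the mixed network of each phase by an ordinary network that follows it within $\theta/4$ from every initial state, leaving $x_d,x_v,x_-$ unchanged. Errors do not pass from one phase to the next, because resetting works from any state.

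Suppose that $|y|\le\theta/2$ when a phase begins, as is the case for the first phase. If $\xi_{\rm out}=0$, then by (6) we have $|y|\le\theta$ throughout the phase and $|y|\le\theta/2$ at its end. If $\xi_{\rm out}=\pm1$, then $\xi_{\rm out}y$ stays above $-\theta$ and reaches

$$\rho/4-O(e^{-T/2})-\theta/4\ge2\theta.$$

Thus $u$ is correctly classified in the first phase with $n\ge|u|$. For $|u|>n_0$ that phase has $n\le|u|^2$, so it ends by time $|u|^{4A}$. □

Lemmas 4 and 7 together yield the main result.

**Theorem 3:** Let $\sigma:\mathbb R\to[-1,1]$ be non-constant and Lipschitz. A language is decidable in polynomial time by a CT-Ev-RNN[$\sigma$] with bounded measurable weights if and only if it belongs to $\mathbf P[\sigma]$.

The two extreme cases can be read off from the activation.

**Theorem 4:** Let $\sigma$ be as in Theorem 3.

(a) The class $\mathbf P[\sigma]$ contains **P/poly**. Equality holds if and only if $\sigma$ is Gevrey on every bounded interval.

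(b) The class $\mathbf P[\sigma]$ contains all languages if and only if there are $R$ and $\gamma>0$ such that $D_R(m)\ge2^{m^\gamma}$ for all large $m$.

(c) The condition in (b) holds whenever $\sigma$ is $C^\infty$ on each of two adjacent closed intervals and its one-sided derivatives of some order differ at their common endpoint.

*Proof:* (a) The inclusion follows from (4). If $\sigma$ is Gevrey on bounded intervals, every $D_R$ is polynomially bounded, and equality follows.

Conversely, suppose that some $D_R$ is not polynomially bounded. There are lengths $n_1<n_2<\cdots$ with $n_i^i\le\min(D_R(n_i),2^{n_i})$. The advice can prescribe arbitrarily the membership of the first $n_i^i$ words of length $n_i$. Counting circuits then gives a language of $\mathbf P[\sigma]$ outside **P/poly**.

Equality therefore implies that for each $R$ there is $s$ with $D_R(m)\le(m+1)^s$ for all $m\ge1$. Let $p_m$ be the corresponding polynomials, and write $\sigma=p_1+\sum_m(p_{m+1}-p_m)$ on $[-R,R]$. By (M), the $q$-th derivative of the $m$-th term is at most $2^{1-m}(m+2)^{2sq}$ in modulus. These bounds sum to at most $(Cq)^{2sq}$, so $\sigma$ is Gevrey on $[-R,R]$.

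(b) If the condition holds, then for $k>1/\gamma$ the advice can contain the whole truth table at every large length.

If it fails, then for all $R,k$ there are infinitely many $m$ with $D_R(m)<2^{m^{1/(2k)}}$. At the lengths $n=\lfloor m^{1/k}\rfloor$, the advice has only $2^{O(\sqrt n)}$ bits, so a given machine cannot realize all $2^{2^n}$ truth tables. There are countably many triples consisting of a machine, $R$ and $k$. Defeating each at its own length produces a language outside $\mathbf P[\sigma]$.

(c) Let the derivatives of order $j\ge1$ differ, at a point interior to $[-R,R]$. For a small step $s$, the $j$-th difference quotients of $\sigma$ on the two sides of that point differ by at least a positive constant.

Let $p$ have degree at most $D=D_R(m)$ and be within $2^{-m}$ of $\sigma$. Its two quotients are within $O(2^{-m}s^{-j})$ of those of $\sigma$. By (M), they are within $O(sD^{2j+2})$ of each other. Taking $s=2^{-m/(2j)}$ gives $D\ge2^{\Omega(m)}$. □

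In particular, networks with the logistic or hyperbolic tangent activation decide exactly **P/poly** in polynomial time, however irregularly their bounded weights evolve. Networks with the softsign activation $z/(1+|z|)$, whose second derivative jumps at 0, decide every language in polynomial time.

## VI. Conclusion

We determined the polynomial-time power of continuous-time networks with bounded evolving weights, for every bounded, non-constant, Lipschitz activation. For saturated-linear neurons, evolution is strictly stronger than static real weights: one evolving synapse reaches all languages in linear time, while static networks stay within **P/poly** in polynomial time.

The difference from discrete time lies in how the evolution is read. A discrete-time network receives it sequentially, as ordinary advice. A continuous-time network can use its own state as an address into it. The number of usable addresses is fixed, up to a polynomial, by the degree needed to approximate the activation.

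The Thesis of Analog Computation is informal, and our results show what it must exclude. Finite dimension, bounded states, Lipschitz dynamics, smooth parameters with bounded derivatives, and the sufficiency of linear precision do not together imply a **P/poly** bound. The bound is restored by Gevrey regularity of the activation or, for saturated-linear neurons, of the evolution. We make no claim of physical realizability: as in [1] and [2], the language is encoded in the weights, and the computation relies on exponentially small signals.

Two questions remain. One is to find the exact class when the regularity of both the activation and the evolution is prescribed. The other is whether learning rules driven by the network's own activity can write tables of the kind that these networks read.
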